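# Bounding Generalization in Quantum Neural Networks with Gate-Wise Trace Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Margins predict generalization well in quantum machine learning (QML). However, the margin bound of Hur and Park measures a trained circuit by a norm on the whole register, which becomes exponentially large once a single local gate moves. We prove a margin bound that charges each trainable gate only on the qubits it touches, and only in trace norm. If the gate updates have total trace norm $L$ and the gate dimensions sum to $D$, the complexity term for $m$ samples at margin $\gamma$ is at most $(19L/\gamma)\sqrt{\ln(3D)/m}$. This holds for gates of any size, any number of classes, mixed inputs, noise and data re-uploading. We also prove a matching lower bound and a fast-rate version. The proof stores the trained circuit in a few copies of a quantum state.

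## 1 Introduction

A quantum neural network (QNN) is useful only if its performance on a training set carries over to new data. Guarantees of this kind have been derived from the number of trainable gates (Caro et al., 2022; Ohno, 2026) and from the information content of the data (Banchi et al., 2021). QNNs can nevertheless fit random labels (Gil-Fuster et al., 2024), so an informative guarantee should also depend on the solution that training finds.

Hur and Park (2024) obtained such a guarantee by adapting the margin analysis of Bartlett et al. (2017). Suppose an $n$-qubit unitary $U$ is followed by a measurement $\{E_j\}_{j=1}^k$. Suppose also that $\|U-U_{\rm ref}\|_{2,1}\le b$, where the norm is the sum of the Euclidean column norms. Their theorem bounds the true error by the empirical margin loss:

$$
R(h)\le \hat R_\gamma(h)+\tilde O\left(\frac{bE}{\gamma}\sqrt{\frac nm}+\sqrt{\frac{\ln(1/\delta)}m}\right),\qquad E^2=\sum_j\|E_j\|_\infty^2. \tag{1}
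$$

The original statement has $n$ in place of $\sqrt n$. We quote the sharper form given by Ryu et al. (2026), who also allow a trainable encoding with $P$ parameters at an additional cost $\tilde O(\sqrt{P/m})$. Rodriguez-Grasa et al. (2026) prove PAC-Bayesian margin bounds for layered channels. These involve products of layer norms and the number of nonzero entries per layer.

Each of these approaches can pay polynomially for a Hilbert space dimension. Changing a gate of dimension $d$ by $\Delta$ changes $U$ by at least $(2^n/d)\|\Delta\|_1$ in the $(2,1)$-norm, so (1) pays for every qubit the gate leaves alone. Parameter counts pay for every qubit the gate acts on, because even a rank-one update has $\Omega(d)$ parameters. We show that both costs can be avoided at once.

Our contributions are as follows.

- We prove a margin bound that is linear in the total trace norm of the gate updates and logarithmic in the number and dimension of the gates (Theorem 2.1). Its one-gate case already strengthens (1). For circuits, it can be exponentially smaller than both (1) and the parameter-count bounds.
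- We show that the bound is optimal up to a constant factor in a high-dimensional regime (Theorem 3.1). For large gates, the lower bound comes from amplitude amplification.
- We prove a version whose rate is $1/m$, up to one logarithm, when the empirical margin loss vanishes (Theorem 4.1).

## 2 Gate-Wise Margin Bound for Quantum Neural Networks

### 2.1 Multiclass Classification with Layered Circuits

Let $S=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from a distribution $\mathcal D$, with labels in $[k]$ and $k\ge2$. An input $x$ may be classical or quantum, and it determines an $n$-qubit density matrix $\rho_x$. We write $N=2^n$ and denote Schatten norms by $\|\cdot\|_p$.

The network has $T$ trainable gates. Gate $t$ acts on a fixed set of qubits, of total dimension $d_t$. It has the form $V_t=V_t^{\rm ref}e^{-iH_t}$, where $H_t$ is any Hermitian $d_t\times d_t$ matrix. The reference gates are chosen before seeing $S$, for example at initialization. Writing $\mathcal V_t$ for conjugation by $V_t\otimes I$, the class probabilities are

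$$
h_H(x)_j=\operatorname{Tr}\big[E_j\;\mathcal C_{T,x}\circ\mathcal V_T\circ\cdots\circ\mathcal C_{1,x}\circ\mathcal V_1\circ\mathcal C_{0,x}(\rho_x)\big].
$$

Here $\{E_j\}$ is a fixed positive operator-valued measure (POVM). The $\mathcal C_{t,x}$ are arbitrary untrained channels that depend measurably on $x$. They can describe fixed gates, noise, pooling and data re-uploading. Put

$$
H=\bigoplus_{t=1}^TH_t,\qquad D=\sum_{t=1}^Td_t,\qquad \nu=\Big\|\sum_jE_j^2\Big\|_\infty^{1/2}\le\min\{1,E\}.
$$

We measure the size of an update by $\|H\|_1=\sum_t\|H_t\|_1$. Since $|\phi|\le\frac\pi2|e^{i\phi}-1|$ on $[-\pi,\pi]$, choosing principal logarithms gives

$$
\|H_t\|_1\le\tfrac\pi2\|V_t-V_t^{\rm ref}\|_1\le\tfrac\pi2\|V_t-V_t^{\rm ref}\|_{2,1}. \tag{2}
$$

Fix a full-rank prior density matrix $\omega$ on $\mathbb C^D$, and let $\mathrm{KL}(\sigma\|\omega)=\operatorname{Tr}\sigma(\ln\sigma-\ln\omega)$. For $L>0$ and $\kappa\ge0$, define

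$$
\mathcal H(L,\kappa)=\Big\{h_H:\ \|H\|_1\le L,\ \ \mathrm{KL}\Big(\tfrac{|H|}{\|H\|_1}\,\Big\|\,\omega\Big)\le\kappa\Big\},
$$

with $H=0$ included. For $\omega=I/D$ and $\kappa=\ln D$, the second condition always holds. We call that class $\mathcal H(L)$.

The margin is $\mathcal M(v,y)=v_y-\max_{j\ne y}v_j$. The true error is $R(h)=\Pr[\mathcal M(h(x),y)\le0]$, so ties count as errors. The empirical margin loss $\hat R_\gamma(h)$ is the fraction of $S$ with margin at most $\gamma$.

### 2.2 Trace-Norm Generalization Bound

The proof of (1) covers the set of output states. No such cover can give a logarithmic dependence on $d$ here. With one gate and $L=\pi$, the state $e^{-iH}|0\rangle$ already ranges over all real unit vectors, so a cover at small constant accuracy has $e^{\Omega(d)}$ elements.

We compress the hypothesis into a quantum state instead. Split $H=H^+-H^-$ into positive and negative parts, and define the *program state*

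$$
\sigma_H=\Big(1-\frac{\|H\|_1}{L}\Big)\oplus\frac{H^+}{L}\oplus\frac{H^-}{L}\qquad\text{on}\quad\mathcal P=\mathbb C\oplus\mathbb C^D\oplus\mathbb C^D .
$$

We construct observables $O_{r,x,j}$, independent of $H$, such that

$$
h_H(x)_j=\mathbb E_{r\sim{\rm Poisson}(4L^2)}\operatorname{Tr}\big(\sigma_H^{\otimes r}O_{r,x,j}\big). \tag{3}
$$

The network is therefore exactly a linear function of a state on $O(L^2\ln D)$ qubits on average. A matrix concentration argument then bounds its Rademacher complexity.

The ingredients of (3) come from Hamiltonian simulation. Density matrix exponentiation is due to Lloyd et al. (2014) and was extended to differences of states by Kimmel et al. (2017). Wada et al. (2025) introduced a version with signed classical weights. Granet and Dreyer (2023) used a Poisson number of fixed-angle gates to remove discretization error. The principle that a quantum state has learning complexity proportional to its number of qubits is due to Aaronson (2007); see also Aaronson et al. (2018). Our contribution is to combine these ideas into a capacity bound for trainable circuits.

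**Theorem 2.1.** *Fix $L,\gamma>0$, $\kappa\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $h\in\mathcal H(L,\kappa)$ satisfies*

$$
R(h)\le\hat R_\gamma(h)+\frac{19\,\nu L}{\gamma}\sqrt{\frac{\kappa+\ln3}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{4}
$$

*In particular, for $\mathcal H(L)$ the middle term is at most $(19L/\gamma)\sqrt{\ln(3D)/m}$.*

The bound contains neither the number of classes nor the number of qubits a gate leaves alone. The depth and the gate dimensions enter only through $\kappa$. When the normalized update is close to the prior, even the logarithm disappears, as in the bound of Langford et al. (2001) for classical averaging classifiers.

Taking $T=1$ and using (2) gives a statement in the setting of Hur and Park.

**Corollary 2.1.1.** *Consider the QNNs $h(\rho)_j=\operatorname{Tr}(E_jU\rho U^\dagger)$ with $\|U-U_{\rm ref}\|_1\le b$, on pure or mixed inputs. These include all QNNs with $\|U-U_{\rm ref}\|_{2,1}\le b$. With probability at least $1-\delta$, all of them satisfy*

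$$
R(h)\le\hat R_\gamma(h)+\frac{30\,\nu b}{\gamma}\sqrt{\frac{\ln(3N)}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}}.
$$

This removes the hidden logarithms from (1). It replaces $E$, which equals $\sqrt k$ for projective measurements, by $\nu\le1$. It also uses a smaller norm: a reflection about the uniform superposition has distance $2$ from the identity in trace norm, but $2\sqrt N$ in the $(2,1)$-norm.

Appendix A.1 contains the full proof.

## 3 Tightness and Comparison

### 3.1 A Matching Lower Bound

The lower bound uses only plain QNNs. The inputs are computational basis states, the untrained operations are input-independent unitaries, and the measurement is projective with two outcomes.

**Theorem 3.1.** *There is a universal constant $c>0$ with the following property. Let $d\ge2$ be a power of two, and suppose*

$$
0<\gamma\le\tfrac12,\qquad L\ge50\gamma,\qquad\max\{T,d\}\ge(L/\gamma)^5 .
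$$

*If $d>T$, suppose also that $\pi\le L\le\pi T$. Then there are a plain QNN with $T$ trainable gates of dimension $d$ and a set of*

$$
\Gamma_0\ge c\,\frac{L^2\ln(3D)}{\gamma^2}
$$

*inputs on which $\mathcal H(L)$ realizes every labeling with margin $2\gamma$. Moreover, for every $m$ there is a distribution such that, with probability at least $1/16$, some $h\in\mathcal H(L)$ has*

$$
R(h)-\hat R_\gamma(h)\ge\tfrac18\min\Big\{1,\sqrt{\Gamma_0/m}\Big\}.
$$

In this regime, (4) has the optimal joint dependence on $L$, $\gamma$, $T$, $d$ and $m$. In particular, $T$ trainable rank-one reflections of sufficiently large dimension can fit arbitrary labels on order $T^2\ln(d)/\gamma^2$ inputs. Their capacity is quadratic in their number. The proof is in Appendix A.2.

### 3.2 Bounding the Generalization Gap: Parameters vs Trace Norms

Consider a unitary circuit with $T$ trainable gates, each acting on $n/2$ qubits and receiving an arbitrary rank-one update with $\|H_t\|_1\le\pi$. The table gives the sample size at which each bound reaches a fixed small value, at constant margin and with a projective measurement.

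| Bound | Sample size |
|---|---|
| Whole-register $(2,1)$-norm (Hur and Park, 2024) | $\Omega(2^n)$ |
| Whole-register Frobenius norm, treating the QNN as a linear model | $\Omega(2^{n/2})$ |
| Parameter counting (as in Caro et al., 2022; Ryu et al., 2026) | $\Omega(T2^{n/2})$ |
| Theorem 2.1 | $O(T^2(n+\ln T))$ |

The comparison can go the other way. Parameter counting is better when many small gates all move by constant amounts. The linear-model bound can be better when a single gate acts on the entire register. Theorem 2.1 can be combined with both, and it extends to every finite Schatten norm.

**Corollary 3.2.** *Each of the following holds with probability at least $1-\delta$.*

*(a) Inequality (4), with $38$ in place of $19$, holds for every score function $h$ such that $\sup_x\|h(x)-h'(x)\|_1\le\gamma/4$ for some $h'\in\mathcal H(L,\kappa)$.*

*(b) Fix $1\le p<\infty$ and $B>0$. Every $h_H$ with $\sum_t\|H_t\|_p\le B$ satisfies (4) with the middle term replaced by $5\nu(8B/\gamma)^p\sqrt{\ln(3D)/m}$.*

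*(c) Suppose each $h_H$ is implemented by an input-independent unitary $U_H$, and fix $f\ge0$. Every unitary within Frobenius distance $f$ of some $U_H$ with $h_H\in\mathcal H(L,\kappa)$ satisfies (4) with the additional term $(8\nu f/\gamma)\sqrt{k/m}$.*

The extra term in (c) is the standard estimate for linear classes (Maurer, 2016).

Part (a) allows $P$ further rotation angles in $[-\pi,\pi]$, with generators of norm at most one, to be trained freely. Round them to a grid of spacing $\gamma/(4P)$ and take a union bound over the grid. This adds $O(\sqrt{P\ln(2P/\gamma)/m})$ for $\gamma\le1$, which is the encoding term of Ryu et al. (2026).

The corollary is proved in Appendix A.3.

## 4 Margins and Fast Rates

Trained QNNs often classify almost the whole sample with a good margin. The rate $m^{-1/2}$ is then pessimistic.

The representation (3) comes from a physical measurement, so repeating it gives a quantum test of whether an example has small margin. We apply a PAC-Bayesian inequality to this test, with the program state as the posterior. The argument follows the sampling method of Schapire et al. (1998) and the exponential-moment bound of Catoni (2007). Quantum relative entropy was used to control generalization by Caro et al. (2023).

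**Theorem 4.1.** *There is a universal constant $C$ with the following property. Fix $L>0$, $\kappa\ge0$, $\gamma,\theta\in(0,1]$ and $\delta\in(0,1)$, and put $\Gamma=L^2(\kappa+\ln3)/\gamma^2$. With probability at least $1-\delta$, every $h\in\mathcal H(L,\kappa)$ satisfies*

$$
R(h)\le(1+\theta)\hat R_\gamma(h)+\frac C\theta\cdot\frac{\Gamma\ln(2+m/\Gamma)+\ln(1/\delta)}{m}.
$$

At zero margin loss, taking $\theta=1$ shows that $\tilde O(\Gamma/\varepsilon)$ samples give error $\varepsilon$. Conversely, learning all labelings of $\Gamma_0$ points to error $\varepsilon$ takes $\Omega(\Gamma_0/\varepsilon)$ samples in the worst case, for any algorithm (Ehrenfeucht et al., 1989). In the regime of Theorem 3.1, the rate is therefore optimal up to the logarithm. The proof is in Appendix A.4.

## 5 Discussion

We have bounded the margin complexity of a circuit by $L^2\ln(3D)/\gamma^2$, where $L$ adds up the trace norms of the gate updates on their own supports. Untrained operations between the gates cannot increase this bound, however complicated or data-dependent they are. The reason is that about $L^2$ copies of one small program state reproduce all class probabilities without bias.

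Several questions remain open. First, our lower bound does not cover large gates when $L\gg T$ or $L\ll1$, and we do not claim that (4) is optimal there. Second, Corollary 3.2(b) gives sample complexity $(B/\gamma)^4\ln D$ for gate-wise Frobenius norms. We do not know whether the exponent can be lowered to $2$. Finally, this work is theoretical. Whether margins normalized by $L$ predict generalization better than raw margins remains to be tested.

## A Appendix

### A.1 Derivation of the Gate-Wise Margin Bound

We use three known results. Throughout, $\epsilon_i$ and $\epsilon_{ij}$ are independent uniform signs.

**Lemma A.1** (Rademacher bound; Mohri et al., 2018, Theorem 3.3). *Let $\mathcal F$ be a class of $[0,1]$-valued functions. With probability at least $1-\delta$ over i.i.d. $z_1,\dots,z_m$, every $f\in\mathcal F$ satisfies*

$$
\mathbb Ef\le\frac1m\sum_if(z_i)+\frac2m\,\mathbb E_{z,\epsilon}\sup_{g\in\mathcal F}\sum_i\epsilon_ig(z_i)+\sqrt{\frac{\ln(1/\delta)}{2m}}.
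$$

**Lemma A.2** (Vector contraction; Maurer, 2016). *If the functions $\psi_i:\mathbb R^k\to\mathbb R$ are $a$-Lipschitz in the Euclidean norm, then for any class of $\mathbb R^k$-valued functions $h$,*

$$
\mathbb E\sup_h\sum_i\epsilon_i\psi_i(h(x_i))\le\sqrt2\,a\;\mathbb E\sup_h\sum_{i,j}\epsilon_{ij}h(x_i)_j .
$$

**Lemma A.3** (Trace inequalities). *(i) Gibbs variational principle: for a state $\sigma$, a full-rank state $\tau$ and a Hermitian matrix $Z$,*

$$
\operatorname{Tr}(\sigma Z)\le\mathrm{KL}(\sigma\|\tau)+\ln\operatorname{Tr}e^{\ln\tau+Z}.
$$

*(ii) Lieb's theorem in probabilistic form (Tropp, 2012, Corollary 3.3, iterated): for a fixed Hermitian $A$ and independent bounded random Hermitian matrices $X_l$,*

$$
\mathbb E\operatorname{Tr}e^{A+\sum_lX_l}\le\operatorname{Tr}e^{A+\sum_l\ln\mathbb Ee^{X_l}}.
$$

We also use that $A\mapsto\operatorname{Tr}e^A$ is monotone in the semidefinite order.

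From now on, $r\sim{\rm Poisson}(4L^2)$ and $w=\sqrt{1+1/(4L^2)}$. Thus

$$
\mathbb Er=4L^2,\qquad\mathbb Ew^{2r}=e^{4L^2(w^2-1)}=e. \tag{5}
$$

**Lemma A.4** (Program representation). *For each $x$ and each integer $r\ge0$ there is a finite POVM $\{\Pi_{\xi,j}\}$ on $\mathcal P^{\otimes r}$, independent of $H$, with outcomes $(\xi,j)\in[-w^r,w^r]\times[k]$, that has the following properties. The observables $O_{r,x,j}=\sum_\xi\xi\,\Pi_{\xi,j}$ satisfy (3) whenever $\|H\|_1\le L$, and*

$$
\sum_jO_{r,x,j}^2\preceq\nu^2w^{2r}I. \tag{6}
$$

*Proof.* Absorb $V_t^{\rm ref}$ into $\mathcal C_{t,x}$. Put $\eta=1/(4L)$, so that $w^2=1+4\eta^2$. The space $\mathcal P$ is the direct sum of a one-dimensional idle block and blocks $\mathbb C^{d_t}$ labeled by $(t,s)\in[T]\times\{\pm1\}$.

*The measurement.* Measure the block label of each of the $r$ copies, and discard the idle ones. Set $\xi=1$, prepare $\rho_x$ and run the circuit. In place of gate $t$, process the copies labeled $(t,\pm1)$ one at a time, in their original order.

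For a copy labeled $(t,s)$, let $\mathsf S$ swap it with the subsystem on which gate $t$ acts. Define

$$
W=\frac{I-2i\eta s\,\mathsf S}{w},\qquad A_\pm=\frac{I\pm W}{2}.
$$

Since $\mathsf S$ is a Hermitian involution, $W$ is unitary, and so $A_+^\dagger A_++A_-^\dagger A_-=I$. Perform the measurement with Kraus operators $A_\pm$, multiply $\xi$ by $\pm w$ according to the outcome, and discard the copy.

At the end of the circuit, measure $\{E_j\}$ and report $(\xi,j)$. This procedure does not depend on $H$, and $|\xi|\le w^r$.

*Proof of (3).* Weighted by its factor in $\xi$, one step acts on a joint operator $Y$ as

$$
w\big(A_+YA_+^\dagger-A_-YA_-^\dagger\big)=\frac w2\big(WY+YW^\dagger\big)=Y-i\eta s[\mathsf S,Y].
$$

Take $Y=X\otimes\varsigma$, where $X$ is an operator on the whole register and $\varsigma$ is the state of the copy. Tracing the copy out of $[\mathsf S,Y]$ gives $[\varsigma\otimes I,X]$, with $\varsigma$ now acting on the subsystem of gate $t$.

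A copy of $\sigma_H$ is assigned to gate $t$ with probability $\|H_t\|_1/L$. Given this, it has sign $s$ with probability $\operatorname{Tr}H_t^s/\|H_t\|_1$, and its state is then $H_t^s/\operatorname{Tr}H_t^s$. The copies remain independent given their assignments. Averaging over $s$, each copy assigned to gate $t$ therefore contributes the linear map

$$
\mathrm{id}-\frac{i\eta}{\|H_t\|_1}\,\mathrm{ad}_t,\qquad \mathrm{ad}_t(X)=[H_t\otimes I,X].
$$

By Poisson thinning, the numbers $r_t$ of copies assigned to the different gates are independent Poisson variables with means $4L\|H_t\|_1=\|H_t\|_1/\eta$. Hence

$$
\mathbb E\Big(\mathrm{id}-\frac{i\eta}{\|H_t\|_1}\mathrm{ad}_t\Big)^{r_t}=e^{-i\,\mathrm{ad}_t},
$$

which is conjugation by $e^{-iH_t}\otimes I$. If $H_t=0$, then $r_t=0$ and the same conclusion holds. By independence, the expectation of the whole weighted circuit is the composition of these maps with the $\mathcal C_{t,x}$. All series converge absolutely, because Poisson variables have finite exponential moments. This proves (3).

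*Proof of (6).* The procedure before the last measurement is an instrument $\{\Phi_\xi\}$ from $\mathcal P^{\otimes r}$ to the register, and $\Pi_{\xi,j}=\Phi_\xi^*(E_j)$. The map $\Psi(\bigoplus_\xi Y_\xi)=\sum_\xi\Phi_\xi^*(Y_\xi)$ is unital and completely positive. Kadison's inequality states that $\Psi(Y)^2\preceq\Psi(Y^2)$ for Hermitian $Y$. Applying it to $Y=\bigoplus_\xi\xi E_j$ and summing over $j$ gives

$$
\sum_jO_{r,x,j}^2\preceq\sum_\xi\xi^2\,\Phi_\xi^*\Big(\sum_jE_j^2\Big)\preceq\nu^2w^{2r}I.\qquad\square
$$

**Proof of Theorem 2.1.** Put $\bar\kappa=\kappa+\ln3$ and $\tau=\frac13(1\oplus\omega\oplus\omega)$. Let $H$ be admissible for $\mathcal H(L,\kappa)$, and write $u=\|H\|_1/L$. The nonzero eigenvalues of $H^+\oplus H^-$ are those of $|H|$, so

$$
\mathrm{KL}(\sigma_H\|\tau)=\ln3+(1-u)\ln(1-u)+u\ln u+u\,\mathrm{KL}\Big(\tfrac{|H|}{\|H\|_1}\Big\|\omega\Big)\le\bar\kappa. \tag{7}
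$$

Fix the sample, and define

$$
G=\mathbb E_\epsilon\sup_{h\in\mathcal H(L,\kappa)}\sum_{i,j}\epsilon_{ij}h(x_i)_j,\qquad Z_r=\sum_{i,j}\epsilon_{ij}O_{r,x_i,j}.
$$

For Hermitian $O$ and $\lambda>0$, we have $\ln\mathbb Ee^{\lambda\epsilon O}=\ln\cosh(\lambda O)\preceq\lambda^2O^2/2$. Lemma A.3(ii) and (6) then give

$$
\mathbb E_\epsilon\operatorname{Tr}\exp\big(\ln\tau^{\otimes r}+\lambda Z_r\big)\le\exp\big(\lambda^2m\nu^2w^{2r}/2\big).
$$

Relative entropy is additive over tensor products. Lemma A.3(i), (7) and Jensen's inequality therefore yield

$$
\mathbb E_\epsilon\sup_H\operatorname{Tr}(\sigma_H^{\otimes r}Z_r)\le\inf_{\lambda>0}\Big(\frac{r\bar\kappa}{\lambda}+\frac{\lambda m\nu^2w^{2r}}2\Big)=\nu w^r\sqrt{2r\bar\kappa m}.
$$

Now use (3) and move the supremum inside the expectation over $r$. By Cauchy–Schwarz and (5),

$$
G\le\nu\sqrt{2\bar\kappa m}\;\mathbb E\big[w^r\sqrt r\big]\le2\sqrt{2e}\;\nu L\sqrt{\bar\kappa m}. \tag{8}
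$$

Let $l_\gamma(z)=\min\{1,\max\{0,1-z/\gamma\}\}$, so that $\mathbb 1(z\le0)\le l_\gamma(z)\le\mathbb 1(z\le\gamma)$. The margin $\mathcal M(v,y)=\min_{j\ne y}(v_y-v_j)$ is $\sqrt2$-Lipschitz in $v$. Lemmas A.1 and A.2, applied to $l_\gamma(\mathcal M(h(x),y))$, give

$$
R(h)\le\hat R_\gamma(h)+\frac{4\,\mathbb E_SG}{\gamma m}+\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{9}
$$

Substituting (8) and using $8\sqrt{2e}<19$ proves (4). $\square$

### A.2 Derivation of the Lower Bound

We first construct a sign matrix whose columns have a cube in their convex hull. The construction is a variant of block constructions from boosting (Alon et al., 2021) and uses the BCH-code signs of Alon et al. (1986). We will twice use the following consequence of Hölder's inequality:

$$
\mathbb E|X|\ge(\mathbb EX^2)^{3/2}\big/(\mathbb EX^4)^{1/2}. \tag{10}
$$

**Lemma A.5.** *Let $K\ge2$ be a power of two and let $q\ge1$ be an integer. There is a matrix $F\in\{\pm1\}^{Kq\times K^22^q}$ such that every vector with entries of absolute value at most $(3K)^{-1/2}$ equals $Fp$ for some probability vector $p$.*

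*Proof.* Index rows by $(u,i)\in\mathbb F_K\times[q]$ and columns by $(\alpha,\beta,s)\in\mathbb F_K^2\times\{\pm1\}^q$. Let the entry be $s_i\chi_u$, where $\chi_u=(-1)^{\operatorname{tr}(\alpha u+\beta u^3)}$ and $\operatorname{tr}$ is the field trace to $\mathbb F_2$.

For uniform $(\alpha,\beta)$, the $\chi_u$ are orthonormal. A product $\chi_{u_1}\chi_{u_2}\chi_{u_3}\chi_{u_4}$ has nonzero mean only if $\sum_l u_l=\sum_l u_l^3=0$. Given the first equation, the second reads $(u_1+u_2)(u_1+u_3)(u_2+u_3)=0$. So the four indices must be equal in pairs.

For a real vector $\lambda=(\lambda_{u,i})$, put $X_i=\sum_u\lambda_{u,i}\chi_u$. Then $\mathbb EX_i^2=\sum_u\lambda_{u,i}^2$ and $\mathbb EX_i^4\le3(\mathbb EX_i^2)^2$. Choosing $s_i$ to be the sign of $X_i$ and using (10), we get

$$
\max_{z}(\lambda^{\mathsf T}F)_z\ge\sum_i\mathbb E|X_i|\ge\frac1{\sqrt3}\sum_i\Big(\sum_u\lambda_{u,i}^2\Big)^{1/2}\ge\frac{1}{\sqrt{3K}}\sum_{u,i}|\lambda_{u,i}|.
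$$

The support function of the convex hull of the columns thus dominates that of the cube. $\square$

**Proof of Theorem 3.1.** Put $Q=\max\{T,d\}$. Let $K$ be the largest power of two not exceeding $L^2/(1200\gamma^2)$, and let $q=\lfloor\log_2(Q/K^2)\rfloor$. The hypotheses give $K\ge2$ and $K^2\le Q^{4/5}$, so $q\ge\frac1{10}\log_2Q$. Since $D=Td\le Q^2$, we have

$$
\Gamma_0:=Kq\ge c\,\frac{L^2\ln(3D)}{\gamma^2},\qquad (3K)^{-1/2}\ge\frac{20\gamma}{L}.
$$

Take $F$ from Lemma A.5 and repeat columns until there are $Q$ of them.

The inputs are the states $|x\rangle|0\rangle$. The first register holds a row index of $F$, and the second is a work register $\mathbb C^d$. All trainable gates act on the work register, with $V_t^{\rm ref}=I$. Labels are $\pm1$, and we measure an observable with eigenvalues $\pm1$. The margin is then the label times the expectation of this observable.

Fix a labeling $(y_x)$ and put $\phi=\arcsin(2\gamma)\le\pi\gamma$.

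*Case $d>T$.* Let $g=\lfloor L/\pi\rfloor$. Then $1\le g\le T$ and $2g-1\ge L/(2\pi)$. Since

$$
\sin\frac{\phi}{2g-1}\le\frac{2\pi^2\gamma}{L}<\frac{20\gamma}{L},
$$

Lemma A.5 provides a probability vector $p$ with

$$
\mu_x:=(Fp)_x=(-1)^{g-1}y_x\sin\frac{\phi}{2g-1}\qquad\text{for all }x.
$$

Put $|a\rangle=\sum_z\sqrt{p_z}|z\rangle$. Let $\hat F$ be the diagonal unitary with $\hat F|x,z\rangle=F_{xz}|x,z\rangle$, extended by the identity on unused basis states.

Choose $V_1$ to be the Householder reflection taking $|0\rangle$ to $|a\rangle$, or the identity if these states coincide. Choose $V_2=\dots=V_g=I-2|a\rangle\langle a|$, each preceded by the fixed gate $\hat F$. Leave the remaining gates at the identity, and measure $\hat F$. Each reflection has a generator of trace norm $\pi$, so $\|H\|_1\le L$.

This circuit performs amplitude amplification (Brassard et al., 2002). On input $x$, write $|a\rangle=\cos\vartheta\,|a_+\rangle+\sin\vartheta\,|a_-\rangle$, where $|a_\pm\rangle$ are unit vectors in the $\pm1$ eigenspaces of $\operatorname{diag}(F_{x,\cdot})$. Then $2\vartheta=\pi/2-\arcsin\mu_x$. Up to a global sign, each of the $g-1$ rounds rotates this plane by $2\vartheta$. The final expectation is therefore

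$$
\cos\big(2(2g-1)\vartheta\big)=(-1)^{g-1}\sin\big((2g-1)\arcsin\mu_x\big)=2\gamma y_x .
$$

*Case $T\ge d$.* Choose $p$ with $(Fp)_x=y_x\phi/L$. Let $X,Y,Z$ be the Pauli matrices on $\operatorname{span}\{|0\rangle,|1\rangle\}$. Extend $Y$ to $\mathbb C^d$ by zero, and extend $X$ and $Z$ by the identity. Set $H_t=\frac12Lp_tY$, so that $\|H\|_1=L$.

Before and after gate $t$, apply a fixed controlled gate that acts as $Z$ exactly when $F_{xt}=-1$. Since $ZYZ=-Y$, the final work state is $e^{-iL(Fp)_xY/2}|0\rangle$. Measuring $X$ gives expectation $\sin(y_x\phi)=2\gamma y_x$.

In both cases, the untrained gates and the measurement do not depend on the labeling. This proves the first claim.

*The generalization gap.* Put $\Gamma_1=\min\{\Gamma_0,m\}$. Draw $x$ uniformly from $\Gamma_1$ of the inputs, with an independent uniform label. Define

$$
\Sigma_x=\sum_{i:\,x_i=x}y_i,\qquad \Sigma=\sum_x|\Sigma_x|.
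$$

A hypothesis realizing the majority labels with margin $2\gamma$ has $R(h)=\frac12$ and $\hat R_\gamma(h)=\frac12-\frac{\Sigma}{2m}$.

With $v=m/\Gamma_1\ge1$, we have $\mathbb E\Sigma_x^2=v$ and $\mathbb E\Sigma_x^4\le v+3v^2\le4v^2$. By (10), $\mathbb E\Sigma\ge\frac12\sqrt{m\Gamma_1}$. By Cauchy–Schwarz, $\mathbb E\Sigma^2\le m\Gamma_1$. The Paley–Zygmund inequality now gives $\Sigma\ge\frac14\sqrt{m\Gamma_1}$ with probability at least $1/16$. On this event, the gap is at least $\frac18\sqrt{\Gamma_1/m}$. $\square$

### A.3 Extension to Other Norms

**Proof of Corollary 3.2.** (a) The margins of $h$ and $h'$ differ by at most $\gamma/4$. Hence

$$
\mathbb 1\big(\mathcal M(h(x),y)\le0\big)\le l_{\gamma/2}\big(\mathcal M(h'(x),y)-\gamma/4\big)\le\mathbb 1\big(\mathcal M(h(x),y)\le\gamma\big).
$$

Repeat the derivation of (9) with the middle function as the loss. Its Lipschitz constant is twice as large.

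(b) For $H_t\neq0$, obtain $H_t'$ by setting to zero all eigenvalues of absolute value at most $a_t=\gamma\|H_t\|_p/(8B)$. Then $\|e^{-iH_t}-e^{-iH_t'}\|_\infty\le a_t$. Replacing the gates one at a time changes the output state by at most $2\sum_ta_t\le\gamma/4$ in trace norm. Moreover,

$$
\sum_t\|H_t'\|_1\le\sum_{t:\,H_t\ne0}\frac{\|H_t\|_p^p}{a_t^{p-1}}\le B\Big(\frac{8B}\gamma\Big)^{p-1}.
$$

Apply (a) to $\mathcal H(L)$ with this value of $L$, and use $38/8<5$.

(c) Put $\Delta=U-U_H$. The score of $U$ is $h_H(x)_j+\operatorname{Tr}(Y_j\rho_x)$, where $Y_j=\Delta^\dagger E_jU+U_H^\dagger E_j\Delta$. We have

$$
\sum_j\|Y_j\|_2^2\le4\sum_j\|E_j\Delta\|_2^2\le4\nu^2f^2 .
$$

By Cauchy–Schwarz, enlarging the class in this way increases $G$ by at most

$$
2\nu f\;\mathbb E\Big(\sum_j\Big\|\sum_i\epsilon_{ij}\rho_{x_i}\Big\|_2^2\Big)^{1/2}\le2\nu f\sqrt{km}.
$$

Substitute this into (9). $\square$

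### A.4 Derivation of the Fast Rate

**Proof of Theorem 4.1.** Keep $\tau$ and $\bar\kappa$ from Appendix A.1, and put

$$
q=\lceil64e/\gamma^2\rceil\le175/\gamma^2,\qquad \ell=2\lceil\log_2(2+m/\Gamma)\rceil,\qquad\varepsilon=2^{-\ell/2}\le\Gamma/m .
$$

*A test for small margin.* Given $(x,y)$, run the measurement of Lemma A.4 independently $q\ell$ times. Each run uses a fresh Poisson count and fresh copies of $\sigma_H$. Record an outcome $(\xi,j)$ as the vector $\xi\mathbf e_j\in\mathbb R^k$. By (3) and (5), this vector has mean $h_H(x)$ and mean squared norm at most $e$.

Split the runs into $\ell$ groups of size $q$. Call a group with average $\bar v$ *bad* if

$$
|\mathcal M(\bar v,y)-\mathcal M(h_H(x),y)|\ge\gamma/2 .
$$

Since $\mathcal M$ is $\sqrt2$-Lipschitz, Chebyshev's inequality shows that a group is bad with probability at most $8e/(q\gamma^2)\le1/8$. The probability that at least half the groups are bad is therefore at most $2^\ell8^{-\ell/2}=\varepsilon$.

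The test accepts if at least half the groups have $\mathcal M(\bar v,y)\le\gamma/2$. Its acceptance probability $a_H(x,y)$ satisfies

$$
\mathbb 1\big(\mathcal M(h_H(x),y)\le0\big)-\varepsilon\le a_H(x,y)\le\mathbb 1\big(\mathcal M(h_H(x),y)\le\gamma\big)+\varepsilon. \tag{11}
$$

Let $\mathbf r$ be the vector of Poisson counts and $|\mathbf r|$ their sum. Given $\mathbf r$, the test is a two-outcome measurement that does not depend on $H$. Hence

$$
a_H(x,y)=\mathbb E_{\mathbf r}\operatorname{Tr}\big(\sigma_H^{\otimes|\mathbf r|}\Lambda_{\mathbf r}(x,y)\big)\qquad\text{for some }0\preceq\Lambda_{\mathbf r}(x,y)\preceq I .
$$

*Change of measure.* Put $\zeta=1-e^{-\theta}$ and $\bar\Lambda_{\mathbf r}=\mathbb E_{\mathcal D}\Lambda_{\mathbf r}(x,y)$. We have $e^{-\theta z}\le1-\zeta z$ on $[0,1]$, and $\ln z\le z-1$ for $z>0$. These scalar inequalities give

$$
\ln\mathbb E_{\mathcal D}\,e^{-\theta\Lambda_{\mathbf r}(x,y)}\preceq-\zeta\bar\Lambda_{\mathbf r}.
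$$

Define the uniformly bounded random variables

$$
Y_{\mathbf r}=\ln\operatorname{Tr}\exp\Big(\ln\tau^{\otimes|\mathbf r|}+m\zeta\bar\Lambda_{\mathbf r}-\theta\sum_i\Lambda_{\mathbf r}(x_i,y_i)\Big).
$$

Lemma A.3(ii) gives $\mathbb E_Se^{Y_{\mathbf r}}\le1$ for every $\mathbf r$. By Jensen's inequality, $\mathbb E_S\exp(\mathbb E_{\mathbf r}Y_{\mathbf r})\le1$. By Markov's inequality, $\mathbb E_{\mathbf r}Y_{\mathbf r}\le\ln(1/\delta)$ with probability at least $1-\delta$.

On this event, apply Lemma A.3(i) to $\sigma_H^{\otimes|\mathbf r|}$, use (7), and average over $\mathbf r$. For all admissible $H$ simultaneously,

$$
m\zeta\,\mathbb E_{\mathcal D}a_H-\theta\sum_ia_H(x_i,y_i)\le4L^2q\ell\,\bar\kappa+\ln\frac1\delta\le700\,\Gamma\ell+\ln\frac1\delta .
$$

Finally, $\zeta\ge\theta/(1+\theta)$. Combining this with (11) gives

$$
R(h_H)\le(1+\theta)\hat R_\gamma(h_H)+3\varepsilon+\frac{2\big(700\,\Gamma\ell+\ln(1/\delta)\big)}{\theta m}.
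$$

The theorem follows because $\varepsilon\le\Gamma/m$ and $\ell\le4\log_2(2+m/\Gamma)$. $\square$
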